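\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{\top}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Col}{Col}

\title{Invariant-Feature Subspace Recovery:\\ One Short Proof for Four Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization seeks predictors that remain accurate in environments absent from training. \citet{wang2023} give four algorithms for this task, collectively called Invariant-feature Subspace Recovery (ISR), and state that they find the optimal invariant predictor in linear models with $d_s$ spurious features. In this work, we derive the four guarantees from one fact: a random variable with zero variance is constant. The proof needs no rank computation, block factorization or outside lemma on logistic regression. First, it gives the full theorems for \textbf{ISR-Mean} and \textbf{ISR-Regression} ($d_s+1$ environments) and for \textbf{ISR-Cov} (two environments). Next, we show that the theorem for \textbf{ISR-Multiclass} is false as printed, and we prove a corrected version by the same argument. Its hypothesis is necessary as well as sufficient, and it holds for almost all parameters at the claimed threshold of $\lceil d_s/k\rceil+1$ environments for $k$ classes.
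\end{abstract}

\section{Introduction}\label{sec:intro}

Domain generalization is the problem of learning, from a few training environments, a predictor that also works in new ones \citep{blanchard2011}. Invariant Risk Minimization (IRM) approaches it by looking for features whose relation to the label is stable \citep{arjovsky2019}. \citet{rosenfeld2021} analyze IRM in a Gaussian model where the input $x=Az_c+Bz_e$ mixes invariant features $z_c\in\bR^{d_c}$ with spurious features $z_e\in\bR^{d_s}$, and they find that IRM needs more than $d_s$ environments.

\citet{wang2022,wang2023} replace the non-convex IRM objective by a spectral method, Invariant-feature Subspace Recovery (ISR). It builds a matrix from the moments of the environments, projects the data onto the null directions of that matrix, and runs empirical risk minimization (ERM). Their main result says that there are exactly $d_c$ null directions, that these recover $z_c$, and that ERM then returns the optimal invariant predictor.

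In this work, we give a shorter proof that treats all four versions of ISR together. Up to a nonzero scalar, every matrix that ISR eigen-decomposes is the covariance of $B\xi$ for some random vector $\xi\in\bR^{d_s}$. If $\xi$ is not confined to an affine hyperplane, then
\[
\Cov(B\xi)\,v=0
\iff v^\T B\xi\text{ is constant}
\iff v^\T B=0
\iff v^\T x\text{ does not involve }z_e .
\]
So the null directions are exactly the linear features that use only $z_c$, and the three conclusions follow. The complete argument is in Appendix~\ref{app:main}.

Table~\ref{tab:summary} compares our statements with the original ones. Three of the theorems are proved at full strength. The printed multi-class theorem has counterexamples (Appendix~\ref{app:counter}). We prove it on every instance where it is true, and our corrected version keeps its environment count.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
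\toprule
\textbf{Algorithm} & \textbf{\# Environments} & \textbf{Theorem} & \textbf{Relation to the original}\\
\midrule
ISR-Mean & $d_s+1$ & \ref{thm:mean} & same conclusion, weaker hypothesis\\
ISR-Cov & $2$ & \ref{thm:cov} & same statement\\
ISR-Multiclass & $\lceil d_s/k\rceil+1$ & \ref{thm:multi} & corrected, with a converse\\
ISR-Regression & $d_s+1$ & \ref{thm:reg} & same conclusion, weaker hypothesis\\
\bottomrule
\end{tabular}
\caption{The guarantees proved here, compared with \citet{wang2023}.}
\label{tab:summary}
\end{table}

\section{Related Work}\label{sec:related}

\paragraph{Invariant-Feature Subspace Recovery.}
ISR-Mean and ISR-Cov are due to \citet{wang2022}, and ISR-Multiclass to \citet{bala2022}. \citet{wang2023} collect these algorithms and add ISR-Regression. Theirs is the closest earlier proof, and we compare with it in Section~\ref{sec:mean}. Concurrently with ISR-Cov, \citet[Appendix~C]{chen2021} subtract two class-conditional covariances in a related model and use a pseudo-inverse to project away the spurious subspace. That argument concerns the covariance method only.

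\paragraph{Domain-Invariant Representation Learning.}
Selecting features whose class-conditional distribution is the same in all environments is an established idea \citep{gong2016,chenbuhlmann2021}. Nearest to our viewpoint, \citet{norman2025} arrive at the kernel of a covariance difference by asking that a scalar projection have equal variance in two environments. \citet{zhou2026} study identifiability in a regression model where the differences of spurious means have full rank. Our Assumption~\ref{as:multi} is a within-class condition of the same kind.

\paragraph{Invariant Risk Minimization.}
The binary model, its optimal invariant predictor and the computation of its log-odds come from \citet{rosenfeld2021}. That the true posterior minimizes cross-entropy is Gibbs' inequality \citep[Chapter~2]{cover2006}. We claim none of these ingredients. Our contribution is the common reduction to a zero-variance statement, together with the multi-class correction.

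\section{Problem Setup}\label{sec:setup}

\paragraph{Notation.}
We use the models of \citet{wang2023}. In each training environment $e\in[E]=\{1,\dots,E\}$, the learner observes a label $y$ and an input
\[
x=Rz=Az_c+Bz_e\in\bR^d,\qquad z=(z_c,z_e)\in\bR^{d_c}\times\bR^{d_s},
\]
where $d_c,d_s\ge1$, $d=d_c+d_s$, and $R=[A,B]$ is an unknown invertible matrix. As in the original theorems, every environment supplies infinitely many samples. Thus moments are exact, and ERM minimizes the population risk on the pooled environments.

\subsection{Binary Classification}\label{sec:setup-binary}

The label $y\in\{\pm1\}$ equals $1$ with probability $\eta\in(0,1)$. Given $y$, the latent features are independent, with
\[
z_c\sim\cN(y\mu_c,\sigma_c^2I),\qquad z_e\sim\cN(y\mu_e,\sigma_e^2I),\qquad \sigma_c,\sigma_e>0 .
\]

\begin{assumption}\label{as:mean}
The means $\mu_1,\dots,\mu_E$ lie in no common affine hyperplane of $\bR^{d_s}$. That is, $u^\T\mu_e$ is constant in $e$ only for $u=0$.
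\end{assumption}

\begin{assumption}\label{as:cov}
The values $\sigma_1,\dots,\sigma_E$ are not all equal.
\end{assumption}

In place of Assumption~\ref{as:mean}, \citet{wang2023} take $E>d_s$ affinely independent means. This implies our assumption, because a hyperplane contains at most $d_s$ affinely independent points. It also forces $E=d_s+1$, whereas our assumption allows larger $E$.

\subsection{Multi-Class Classification}\label{sec:setup-multi}

The label $y\in[k]$ has probabilities $\pi_y>0$. Given $y$, the features $z_c\sim\cN(\mu_y,\sigma_c^2I)$ and $z_e\sim\cN(\mu_{ye},\sigma_e^2I)$ are independent.

\begin{assumption}\label{as:multi}
The within-class differences $\mu_{ye}-\mu_{y1}$, for $y\in[k]$ and $2\le e\le E$, together span $\bR^{d_s}$. That is, only $u=0$ makes $u^\T\mu_{ye}$ constant in $e$ for every $y$.
\end{assumption}

\subsection{Regression}\label{sec:setup-reg}

Here $z_c\sim\cN(\mu_c,\sigma_c^2I)$, $y=w_c^\T z_c+b_c$ and $z_e=W^e_{cs}z_c+b_e$. Assumption~\ref{as:mean} refers to the spurious means $\mu_e=W^e_{cs}\mu_c+b_e$. We need no rank condition on $W^e_{cs}$.

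\subsection{Optimal Invariant Predictors}\label{sec:optimal}

The three settings use the logistic, softmax cross-entropy and squared losses, respectively. The optimal invariant predictor $h^*$ is the predictor of least risk among those that use only $z_c$. Viewing $z_c$ as the first block of $R^{-1}x$, it is
\begin{align}
h^*(x)&=\frac{2\mu_c^\T z_c}{\sigma_c^2}+\log\frac{\eta}{1-\eta} &&\text{(binary)},\label{eq:hbin}\\
h^*_y(x)&=\frac{\mu_y^\T z_c}{\sigma_c^2}-\frac{\|\mu_y\|^2}{2\sigma_c^2}+\log\pi_y &&\text{(multi-class)},\label{eq:hmulti}\\
h^*(x)&=w_c^\T z_c+b_c &&\text{(regression)}.\label{eq:hreg}
\end{align}
The optimality of these formulas is verified inside our proof. As usual, multi-class score vectors with the same softmax count as the same predictor.

\section{Invariant-Feature Subspace Recovery}\label{sec:algo}

The four algorithms follow one template and differ in their first step.

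\paragraph{I. Form a Matrix.}
Compute a matrix $G$ with $d$ rows from the training data, as specified in the subsections below.

\paragraph{II. Decompose It.}
Let $P_1,\dots,P_d$ be orthonormal eigenvectors of $G$, with eigenvalues $\lambda_1,\dots,\lambda_d$ in increasing order of absolute value. For ISR-Multiclass, use instead the left singular vectors and the singular values, padded with zeros to length $d$. In either case, the $P_i$ with $\lambda_i=0$ form a basis of
\[
N=\{v\in\bR^d: v^\T G=0\}.
\]

\paragraph{III. Project.}
Set $P'=[P_1,\dots,P_{d_c}]^\T$. Its rows span the orthogonal complement of the top $d_s$ vectors, which is how the original mean-based algorithms describe this step.

\paragraph{IV. Fit.}
Run ERM over the predictors $f(x)=w^\T P'x+b$, with one such score per class in the multi-class setting.

\medskip
We give a name to the three conclusions of the original theorems.

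\begin{definition}\label{def:success}
An ISR algorithm \emph{succeeds} if the following hold.
\begin{itemize}
\item[(S1)] $\lambda_i=0$ for $i\le d_c$, and $\lambda_i\ne0$ for $i>d_c$.
\item[(S2)] $\Span\{P_1^\T R,\dots,P_{d_c}^\T R\}=\bR^{d_c}\times\{0\}$.
\item[(S3)] The predictor $h^*$ is the unique solution of Step IV.
\end{itemize}
\end{definition}

\subsection{Binary Classification}

\subsubsection{ISR-Mean}\label{sec:mean}

ISR-Mean applies principal component analysis to the positive-class means $\bar x_e=A\mu_c+B\mu_e$. Its matrix is therefore
\begin{equation}\label{eq:Gmean}
G=\frac1E\sum_{e=1}^E(\bar x_e-\bar x)(\bar x_e-\bar x)^\T,\qquad \bar x=\frac1E\sum_{e=1}^E\bar x_e .
\end{equation}

\begin{theorem}[ISR-Mean]\label{thm:mean}
In the model of Section~\ref{sec:setup-binary}, under Assumption~\ref{as:mean}, ISR-Mean succeeds and its $d_s$ nonzero eigenvalues are positive.
\end{theorem}

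The proof is in Appendix~\ref{app:main}.

\paragraph{Comparison with the Original Proof.}
\citet[Appendix~A.1]{wang2023} compute the ranks of the uncentered and centered matrices of means, and factor $G$ in block form to find its rank. They then associate the nonzero eigenvalues with the spurious coordinates and assign the remaining eigenvectors to the invariant coordinates. This passage to the complement needs care, since $R$ need not preserve orthogonality. For (S3), they cite Lemma~F.2 of \citet{rosenfeld2021}.

We identify $N$ directly, so the rank computations, the factorization and the passage to the complement all disappear. Both (S1) and (S2) are read off from one bijection. The same bijection turns Step IV into ERM on $z_c$ itself, where the inequality $\log t\ge1-1/t$ replaces the cited lemma.

\subsubsection{ISR-Cov}\label{sec:cov}

The positive-class covariance in environment $e$ is $\Sigma_e=\sigma_c^2AA^\T+\sigma_e^2BB^\T$. ISR-Cov picks any two environments with different covariances, which exist under Assumption~\ref{as:cov}, and uses
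\begin{equation}\label{eq:Gcov}
G=\Sigma_{e_1}-\Sigma_{e_2}=(\sigma_{e_1}^2-\sigma_{e_2}^2)BB^\T .
\end{equation}

\begin{theorem}[ISR-Cov]\label{thm:cov}
In the model of Section~\ref{sec:setup-binary}, under Assumption~\ref{as:cov}, ISR-Cov succeeds.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\subsection{ISR-Multiclass}\label{sec:multi}

For each class $y$, let $G_y$ be the matrix \eqref{eq:Gmean} formed from the means $\bar x_{ye}=A\mu_y+B\mu_{ye}$, $e\in[E]$. ISR-Multiclass eigen-decomposes each $G_y$, keeps the eigenvectors with nonzero eigenvalue, and places all of them side by side as the columns of $G$.\footnote{This follows the text of \citet{wang2023}, where $G$ is called $\mathcal M_{total}$. Their pseudo-code keeps the top $E-1$ eigenvectors of each class. The two descriptions agree when $G_y$ has rank $E-1$, as they presume. At lower rank, the pseudo-code would also include arbitrary null vectors of $G_y$.}

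\begin{theorem}[ISR-Multiclass]\label{thm:multi}
Consider the model of Section~\ref{sec:setup-multi}.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:multi}, ISR-Multiclass succeeds. Its top $d_s$ singular values are positive, and their singular vectors span the spurious subspace $\Col(B)$.
\item[(b)] If Assumption~\ref{as:multi} fails, fewer than $d_s$ singular values are positive.
\item[(c)] If $E\ge\lceil d_s/k\rceil+1$, Assumption~\ref{as:multi} holds for Lebesgue-almost every choice of the means $\mu_{ye}$. For smaller $E$ it never holds.
\end{itemize}
\end{theorem}

The proof is in Appendices~\ref{app:main} and~\ref{app:multi}.

\paragraph{Two Necessary Corrections.}
Theorem~\ref{thm:multi} departs from the printed statement in two places. First, \citet{wang2023} assume only that the uncentered means span a space of dimension $\min(Ek,d_s)$. Under that hypothesis, no algorithm can always find $h^*$. Second, they assert that the vectors $P_i^\T R$ with $i>d_c$ span $\{0\}\times\bR^{d_s}$. This is true exactly when $B^\T A=0$, for example when $R$ is orthogonal. For general $R$, part (a) gives the same identity with $R^{-1}P_i$ in place of $P_i^\T R$. Appendix~\ref{app:counter} verifies both points.

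\subsection{Regression}\label{sec:reg}

ISR-Regression uses the matrix \eqref{eq:Gmean}, where $\bar x_e=A\mu_c+B\mu_e$ is now the mean of all inputs in environment $e$.

\begin{theorem}[ISR-Regression]\label{thm:reg}
In the model of Section~\ref{sec:setup-reg}, under Assumption~\ref{as:mean}, ISR-Regression succeeds and its $d_s$ nonzero eigenvalues are positive.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\section{Conclusion}

In this work, we proved the guarantees for the four ISR algorithms by one argument. Each algorithm keeps the linear features whose moments do not change with the environment, and each non-degeneracy assumption says that such features put no weight on $z_e$. ERM on these features is ERM on $z_c$. The argument also shows what the multi-class algorithm requires: the spurious means must vary enough \emph{within} classes.

\appendix

\section{Proof}\label{app:proof}

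\subsection{Proof of Theorems~\ref{thm:mean}, \ref{thm:cov}, \ref{thm:multi}(a) and~\ref{thm:reg}}\label{app:main}

\begin{proof}
For any square-integrable random vector $U$,
\begin{equation}\label{eq:fact}
\Cov(U)\,v=0\iff v^\T U\text{ is almost surely constant}.
\end{equation}
The forward direction follows from $v^\T\Cov(U)v=\Var(v^\T U)$, and the converse from $\Cov(U)v=\Cov(U,v^\T U)$.

\medskip\noindent\textbf{The null space.}
We claim that
\begin{equation}\label{eq:null}
N=\{v: v^\T B=0\}.
\end{equation}
The matrix \eqref{eq:Gmean} is $\Cov(B\xi)$, where $\xi=\mu_e$ and $e$ is uniform on $[E]$. The matrix \eqref{eq:Gcov} is a nonzero multiple of $\Cov(B\xi)$, where $\xi\sim\cN(0,I_{d_s})$. Neither $\xi$ is confined to an affine hyperplane, the first by Assumption~\ref{as:mean}. So $v^\T B\xi$ is constant exactly when $v^\T B=0$, and \eqref{eq:fact} gives \eqref{eq:null}.

For ISR-Multiclass, the columns of $G$ from class $y$ span the range of the symmetric matrix $G_y=\Cov(B\mu_{ye})$, again with $e$ uniform. Thus $v\in N$ if and only if $G_yv=0$ for every $y$. By \eqref{eq:fact}, this says that
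\begin{equation}\label{eq:multi}
v^\T B\mu_{ye}\text{ is constant in $e$ for every $y$},
\end{equation}
which under Assumption~\ref{as:multi} is again equivalent to $v^\T B=0$.

\medskip\noindent\textbf{The features.}
By \eqref{eq:null}, the linear bijection $v\mapsto v^\T R=(v^\T A,\,v^\T B)$ maps $N$ onto $\bR^{d_c}\times\{0\}$. Hence $\dim N=d_c$, which is (S1). It follows that $P_1,\dots,P_{d_c}$ is a basis of $N$, which gives (S2). The other $P_i$ span $N^\perp=\Col(B)$. The positivity claims hold because singular values and eigenvalues of covariance matrices are nonnegative.

\medskip\noindent\textbf{The predictor.}
Since $P_i^\T x=(P_i^\T R)z$, (S2) says that Step IV ranges over exactly the affine functions of $z_c$. These include $h^*$, and all have finite risk. The law of $(z_c,y)$ is the same in every environment, so pooling leaves it unchanged.

In regression, $y=h^*(x)$, so the risk of $f$ is $\mathbb E[(f-h^*)^2]$. In classification, Bayes' rule gives
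\[
p_y:=\Pr(y\mid z_c)\ \propto\ \pi_y\exp\!\big(-\|z_c-\mu_y\|^2/2\sigma_c^2\big)\ \propto\ \exp h_y^*(x),
\]
so $h^*$ predicts the true posterior. This covers the binary model: with class means $\pm\mu_c$ and priors $\eta,1-\eta$, the logit \eqref{eq:hbin} is the difference of the two scores \eqref{eq:hmulti}. If $f$ predicts probabilities $q_y$, its expected loss given $z_c$ exceeds that of $h^*$ by
\[
\sum_y p_y\log\frac{p_y}{q_y}\ \ge\ \sum_y(p_y-q_y)=0 .
\]
Here we used $\log t\ge1-1/t$, so equality holds only if $q=p$.

In every setting, then, $h^*$ is a minimizer, and any minimizer makes the same predictions almost surely. Predictions are continuous in $z_c$, whose density is positive, so they agree everywhere. This is (S3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}(b) and (c)}\label{app:multi}

\begin{proof}
(b) Suppose that some $u\neq0$ makes $u^\T\mu_{ye}$ constant in $e$ for every $y$. The description \eqref{eq:multi} of $N$ did not use Assumption~\ref{as:multi}. It shows that $N$ contains every $v$ with $v^\T R\in\bR^{d_c}\times\Span\{u^\T\}$. Hence $\dim N>d_c$, and fewer than $d_s$ singular values are positive.

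(c) There are $k(E-1)$ within-class differences, and $k(E-1)\ge d_s$ is equivalent to $E\ge\lceil d_s/k\rceil+1$. Below this threshold they are too few to span $\bR^{d_s}$. Otherwise, fix $d_s$ of them. Their determinant is a polynomial in the means, and it equals $1$ when every $\mu_{y1}$ is zero and the chosen $\mu_{ye}$ are the standard basis vectors. A nonzero polynomial vanishes only on a null set.
\end{proof}

\section{Counterexamples to the Printed Multi-Class Theorem}\label{app:counter}

\paragraph{The Hypothesis on the Means.}
Take $k=E=d_s=2$ and $d_c=1$, with equal priors, unit variances and $R=I$. For $y,e\in\{1,2\}$, let $\mu_y=y$ and $\mu_{ye}=(e,y)$. Then $E=\lceil d_s/k\rceil+1$, and the four spurious means span $\bR^2$. So the printed hypotheses hold. Given $y$ and $e$,
\[
x\sim\cN\big((y,e,y),\,I_3\big).
\]
Each class contributes the second coordinate vector to $G$, up to sign. Hence $G$ has one positive singular value, where the printed theorem asserts two.

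No other algorithm avoids this failure. Replace $R$ by the permutation matrix that exchanges the first and third coordinates. The hypotheses and all observed distributions stay the same, but the optimal invariant log-odds $h_2^*-h_1^*$ change from $x_1-\tfrac32$ to $x_3-\tfrac32$.

\paragraph{The Spurious Span.}
Under Assumption~\ref{as:multi}, the top $d_s$ singular vectors span $\Col(B)$. The corresponding vectors $P_i^\T R$ therefore span the $d_s$-dimensional row space of $B^\T R=[B^\T A,\,B^\T B]$. This space equals $\{0\}\times\bR^{d_s}$ if and only if $B^\T A=0$. For example, if $A=(1,0)^\T$ and $B=(1,1)^\T$, it is the line through $(1,2)$.

\end{document}
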